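# Prescribing the Limit of Pareto Minima in Periodic Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector-valued integral functionals with periodic quasiconvex integrands of standard $p$-growth. As the period tends to zero, their Pareto minima are governed by a set-valued integrand with convex values and quasiconvex support functions. For maps with at least two components and at least three variables, we prove an exact converse on bounded sets of gradients. On a given ball, every such set-valued integrand of $p$-growth is the limit produced by a single periodic integrand of standard growth. For $m$ objectives, it suffices to mix $m+1$ periodic integrands, which are fixed once the ball and the growth bound are given. A counterexample excludes maps of one variable.

**Key Words.** Vector optimization, Pareto minima, Γ-convergence, homogenization, set-valued integrands.

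## 1. Introduction

Oppezzi and Rossi (Ref. 1) proved that limits of Pareto minimum points are weak minimum points, for pointwise convergent sequences which are uniformly semicontinuous in a strong sense. They later replaced pointwise convergence by a vector Γ-convergence (Refs. 2–3). In these results the limit is again a vector-valued function. For rapidly oscillating integral functionals this need not be so: different objectives favor different oscillations, and the limit attaches a whole trade-off to each function. We ask which trade-offs can arise.

Two restrictions are classical in nature. The values are convex, and their support functions are quasiconvex in the gradient. Our main result, Theorem 5.1, states that there is no other restriction on a bounded set of gradients. It holds for maps from $\mathbb R^d$ to $\mathbb R^N$ with $d\ge3$ and $N\ge2$, for every growth exponent $p>1$ and every number $m$ of objectives. The realization is exact, and it uses one periodic integrand of standard growth for which Pareto minima exist. Moreover, all laws with a given growth bound are obtained, on a given ball, from the same $m+1$ periodic integrands. Only the partition of the cell among them changes.

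The closest earlier results concern a single objective. Milton and Cherkaev (Ref. 4) and Camar-Eddine and Seppecher (Ref. 5) approximate prescribed quadratic energies by composites whose contrast tends to infinity. Braides (Ref. 6) and Barchiesi (Ref. 7) show that homogenization may destroy polyconvexity. Babadjian and Barchiesi (Ref. 8) study the local character of the set of effective energies. We know of no exact realization theorem for several objectives, or for a fixed finite family of integrands.

The difficulty is to obtain infinite precision with bounded coefficients. We build a self-similar tree of cubes which reads the mean gradient, and a proposed value of the objectives, one binary digit at a time. The gradient grows along the active branch, so that small cubes can exert the required forces. The other branches add no cost.

Section 3 relates the set-valued limit to Pareto minima. It adapts standard arguments, in particular the convexity and separation argument of Ref. 9. Section 4 constructs the tree. It uses a transition layer estimate of the kind introduced by Ball and James (Ref. 10), the convex description of alternatives due to Balas (Ref. 11), and an analogue of electrical networks of ideal transformers. Section 5 contains the main theorem.

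## 2. Preliminaries

Let $Y=\mathbb R^m$ be ordered by a closed, convex, and pointed cone $C$, and fix $e\in\operatorname{int}C$. We set
$$\Lambda=\{\lambda\in C^*:\langle\lambda,e\rangle=1\},\qquad \|y\|=\max_{\lambda\in\Lambda}|\langle\lambda,y\rangle|.$$
Minima, weak minima and the weak infimum $w\text{-}\inf_C$ are those of Ref. 1. Convergence of sets is in the sense of Kuratowski.

Let $1<p<\infty$, let $\mathbb M$ be the space of $N\times d$ matrices, and let $Q=(-1/2,1/2)^d$. Periodic means $\mathbb Z^d$-periodic. The letter $c$ denotes positive constants which may vary.

A continuous $g:\mathbb M\to\mathbb R$ is *quasiconvex* iff $g(\xi)\le\int_Qg(\xi+\nabla\phi)$ for all $\xi$ and all periodic Lipschitz $\phi$. By scaling, any period may be used. If also $|g|\le L(1+|\xi|^p)$, then $g$ is Lipschitz on each ball, with a constant depending only on the ball, $L$ and $p$ (Ref. 12).

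**Definition 2.1.** A *medium* is a Carathéodory function $f:\mathbb R^d\times\mathbb M\to Y$, periodic in $x$, such that $\langle\lambda,f(x,\cdot)\rangle$ is quasiconvex for $\lambda\in\Lambda$ and, for some $\alpha,\beta>0$,
$$(\alpha|\xi|^p-\beta)e\le f(x,\xi)\le\beta(1+|\xi|^p)e. \tag{1}$$
We set
$$g_f(\xi,\lambda)=\inf\ j^{-d}\int_{jQ}\langle\lambda,f(x,\xi+\nabla\phi)\rangle\,dx, \tag{2}$$
the infimum being over $j\ge1$ and $j\mathbb Z^d$-periodic $\phi\in W^{1,p}_{loc}(\mathbb R^d;\mathbb R^N)$.

Let $\Omega$ be a bounded Lipschitz domain. Let $X=u_0+W^{1,p}_0(\Omega;\mathbb R^N)$, with the $L^p$ topology, and
$$F_j(u)=\int_\Omega f(jx,\nabla u)\,dx.$$
By the homogenization theorem (Ref. 13, Theorem 14.5 and Proposition 11.7), $g_f(\cdot,\lambda)$ is quasiconvex and $\langle\lambda,F_j\rangle$ Γ-converges on $X$ to $\int_\Omega g_f(\nabla u,\lambda)$. The liminf inequality holds on every open subset of $\Omega$.

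**Definition 2.2.** A *trade-off law with bound $L$* assigns to each $\xi\in\mathbb M$ a nonempty compact convex set $K(\xi)\subset\{y:\|y\|\le L(1+|\xi|^p)\}$, in such a way that
$$g_K(\xi,\lambda):=\min_{y\in K(\xi)}\langle\lambda,y\rangle$$
is quasiconvex in $\xi$ for every $\lambda\in\Lambda$.

**Remark 2.1.**

(i) For every medium, $g_f=g_K$ for some trade-off law $K$. Indeed, by (1), we may restrict (2) to those $\phi$ for which the mean of $|\xi+\nabla\phi|^p$ is at most $c(1+|\xi|^p)$. Take as $K(\xi)$ the closed convex hull of the corresponding means of $f$.

(ii) In general, $K$ cannot be chosen single-valued. Let $C=\mathbb R^2_+$, $e=(1,1)$ and $d=N=1$. Let $f=\xi^2(1,3)$ on one half of the cell and $f=\xi^2(3,1)$ on the other. Then
$$g_f(\xi,(t,1-t))=(3-2t)(1+2t)\xi^2/2,$$
which is not affine in $t$.

## 3. Convergence of Minima

For a medium $f$ and $u\in X$, let
$$\mathcal G(u)=\Big\{y:\langle\lambda,y\rangle\ge\int_\Omega g_f(\nabla u,\lambda),\ \forall\lambda\in\Lambda\Big\}.$$

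**Lemma 3.1.** The sets $\{(u,y):F_j(u)\le y\}$ converge in $X\times Y$ to the graph of $\mathcal G$.

**Proof.** Since $X\times Y$ is a separable metric space, we may suppose that these sets converge to the graph of some $E$, and pass freely to subsequences. Fix $u$. The set $E(u)$ is closed, and $E(u)+C\subset E(u)\subset\mathcal G(u)$.

Let $(\lambda_i)$ be dense in $\Lambda$, and let $u^i_j\to u$ be a recovery sequence for $\lambda_i$. We may suppose that $f(jx,\nabla u^i_j)dx$ and $|\nabla u^i_j|^pdx$ converge weakly* on $\bar\Omega$ to measures $\mu_i$ and $\nu_i$. The measure $\langle\lambda_i,\mu_i\rangle$ dominates $g_f(\nabla u,\lambda_i)dx$ and has the same mass, so the two coincide. By (1), $\nu_i$ and $\mu_i$ are absolutely continuous. Put $y_i=\mu_i(\Omega)$.

Take convex weights $\theta_1,\dots,\theta_k$. Cutting $\Omega$ into thin slabs, we find disjoint open sets $\Omega_i$, covering almost all of $\Omega$, with $\mu_i(\Omega_i)$ arbitrarily close to $\theta_iy_i$. Choose cutoffs $\chi_i\in C_c^\infty(\Omega_i)$, equal to one on open sets $\Omega'_i$ with negligible boundary, and put
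$$v_j=u+\sum_i\chi_i(u^i_j-u).$$
Then $v_j\to u$ in $X$. On $T=\bar\Omega\setminus\bigcup\Omega_i'$,
$$\limsup_j\int_T\|f(jx,\nabla v_j)\|\le c\int_T(1+|\nabla u|^p)+c\sum_i\nu_i(T).$$
The right side is arbitrarily small when the $\Omega'_i$ nearly fill the $\Omega_i$. Hence $\sum\theta_iy_i\in E(u)$.

Thus $E(u)$ contains $\operatorname{cl}\operatorname{conv}\{y_i\}+C$. The minimum of $\langle\lambda,\cdot\rangle$ on this set equals $\int g_f(\nabla u,\lambda)$ for $\lambda=\lambda_i$, and so for all $\lambda\in\Lambda$ by continuity. By separation, this set is $\mathcal G(u)$. □

**Theorem 3.1.** Let $J:X\to Y$ be continuous, with $J(u)\ge-c(1+\|u\|_{L^p})e$. Put $H_j=F_j+J$ and $\mathcal A=\bigcup_{u}(\mathcal G(u)+J(u))$. Then:

(i) $H_j(X)+C\to\mathcal A$ and $w\text{-}\inf_CH_j(X)\to w\text{-}\inf_C\mathcal A$.

(ii) Each $H_j(X)$ has minima, and every minimum of $\mathcal A$ is a limit of minima of $H_j(X)$.

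(iii) If the $H_j(u_j)$ are weak minima of $H_j(X)$ and form a bounded sequence, then a subsequence of $(u_j,H_j(u_j))$ converges to some $(u,y)$. Here $y\in\mathcal G(u)+J(u)$, and $y$ is a weak minimum of $\mathcal A$.

**Proof.** By (1), the $H_j$ are uniformly bounded below. Also, for each $y$, the sets $\{H_j\le y\}$ lie in one compact subset of $X$. Hence Lemma 3.1 gives $H_j(X)+C\to\mathcal A$.

For a nonempty $B$ bounded below, put $\tau_B(y)=\inf\{t:y+te\in B+C\}$. This function is 1-Lipschitz, satisfies $\tau_B(y+te)=\tau_B(y)-t$, and has zero set $w\text{-}\inf_CB$. The convergence just proved gives $\tau_{H_j(X)}\to\tau_{\mathcal A}$ pointwise. This yields (i) and (iii).

By quasiconvexity and coercivity, each $\langle\lambda,H_j\rangle$ is lower semicontinuous (Ref. 12). Minimizing a strictly positive weighted sum on a nonempty set $\{H_j\le y\}$ gives a minimum of $H_j(X)$ below $y$. Now let $y$ be a minimum of $\mathcal A$. Choose $y_j\to y$ in $H_j(X)+C$, and minima $b_j\le y_j$ of $H_j(X)$. The sequence $(b_j)$ is bounded, and its cluster points belong to $\mathcal A\cap(y-C)=\{y\}$. □

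## 4. Realization of Lipschitz Functions

In this section $d\ge3$ and $N\ge2$. Boxes and cubes have sides parallel to the axes, and $B_\epsilon$ is the closed ball of radius $\epsilon$ in $\mathbb M$. We write $\mathbf e_1$ for the first basis vector of $\mathbb R^N$, and
$$Ix=(x_1,x_2,0,\dots,0)\in\mathbb R^N,\qquad \operatorname{tr}\xi=\xi_{11}+\xi_{22}.$$

Let $\mathcal F$ be the set of matrices of rank two whose rows after the second vanish. For $F\in\mathcal F$ and every cube $Q'$,
$$\min_t\int_{Q'}|\nabla u-tF|^p\le c_F\int_{Q'}\operatorname{dist}^p(\nabla u,\mathbb RF). \tag{3}$$
Indeed, a linear change of variables reduces this to $F=I$ on a parallelepiped. There it follows from Korn's inequality in $L^p$, applied to the field $(-u^2,u^1,0,\dots,0)$ with values in $\mathbb R^d$.

**Lemma 4.1.** For $F\in\mathcal F$ there is $\epsilon(F)>0$ with the following property. Let $S$ be a connected finite union of open boxes. Let $W_0(x),W_1(x)$ be measurable families of nonempty compact sets. Suppose that on each box, for some $F_0\in\mathbb M$ and $F\in\mathcal F$,
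$$W_0(x)\subset F_0+(-\infty,0]F+B_{\epsilon(F)},\qquad W_1(x)\subset F_0+[1,\infty)F+B_{\epsilon(F)}.$$
For $u\in W^{1,p}(S;\mathbb R^N)$, let $E_0$ be the set where $\nabla u$ is nearer to $W_0$ than to $W_1$, and let $E_1=S\setminus E_0$. Then, with $c$ independent of $u$,
$$\min(|E_0|,|E_1|)\le c\int_S\operatorname{dist}^p(\nabla u,W_0\cup W_1).$$

**Proof.** Let $\delta(x)$ be the distance in the last integral, and take $\epsilon=\epsilon(F)\le|F|/4$. On any cube $Q'$ inside one of the boxes, (3) gives $t$ such that
$$\int_{Q'}|\nabla u-F_0-tF|^p\le c\Big(\epsilon^p|Q'|+\int_{Q'}\delta^p\Big).$$
On one of the two sets $E_i$ we have $|\nabla u-F_0-tF|+\delta\ge|F|/4$. Therefore
$$\min_i|E_i\cap Q'|\le c'\Big(\epsilon^p|Q'|+\int_{Q'}\delta^p\Big),$$
where $c'$ depends only on $F$, $p$ and the dimensions. Fix $\epsilon$ so that $c'\epsilon^p\le2^{-d-2}$.

Suppose, for instance, that $|E_1\cap Q'|\le|Q'|/2$. The maximal dyadic subcubes $Q''$ of $Q'$ in which $E_1$ has density greater than $2^{-d-1}$ cover almost all of $E_1\cap Q'$. In each of them the density is at most $1/2$. The last inequality then gives $|E_1\cap Q''|\le2c'\int_{Q''}\delta^p$. Summation proves the assertion on $Q'$.

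Finally, $S$ is a finite union of such open cubes. If $\int_S\delta^p$ is small, the same $E_i$ is small in any two overlapping cubes, and hence in all of them. Otherwise the assertion is trivial. □

Let $D$ be a connected set which is the interior of a finite union of closed boxes. A *terminal* is a closed $(d-1)$-dimensional box $T$ in the relative interior of a flat part of $\partial D$, together with a *color* $j(T)\in\{1,\dots,N\}$. Its *potential* $X_T(v)$ is the mean of $v^{j(T)}$ on $T$. Given finitely many disjoint terminals, let $X(v)$ be the vector of their potentials, and let $\mathcal N=\{X(v):v\text{ constant}\}$.

**Lemma 4.2.** Let $\Sigma$ be a compact convex polytope of potential vectors, and let $\ell>0$. There is a piecewise constant family of compact convex sets $\Gamma(x)\subset\mathbb M$, $x\in D$, with the following properties.

(i) Let $\phi:\partial D\to\mathbb R^N$ be $\ell$-Lipschitz and bounded by $\ell$. Suppose that $\phi^{j(T)}$ is constant on each terminal $T$ and that $X(\phi)\in\Sigma$. Then $\phi$ has a Lipschitz extension $v$ with $\nabla v\in\Gamma(x)$ a.e.

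(ii) For all $v\in W^{1,1}(D;\mathbb R^N)$,
$$\operatorname{dist}(X(v),\Sigma+\mathcal N)+\sum_T\int_T|v^{j(T)}-X_T(v)|\le c\int_D\operatorname{dist}(\nabla v,\Gamma).$$

**Proof.** The polyhedron $\Sigma+\mathcal N$ is defined by finitely many inequalities
$$\sum_T\alpha_T(X_T-X_{T'})\le\alpha_0, \tag{4}$$
where $T'$ is a fixed reference terminal with the color of $T$, and $T$ runs over the other terminals.

We use two kinds of elements. A *conductor* of color $j$ is a connected finite union of open boxes on which we require $\nabla v^j=0$. A *gate* is a cube of some side $s$, with a color $i\ne2$. On it we impose a linear equation or inequality on the two *drops* $s\partial_1v^i$ and $s\partial_2v^2$. Its two faces normal to $x_1$ may adjoin conductors of color $i$. Its two faces normal to $x_2$ may adjoin conductors of color 2.

Attach to each terminal a conductor of its color. Copy each difference $X_T-X_{T'}$ of color 2 onto a new pair of conductors of color 1, by a gate with equal drops. Every difference in (4) is now carried by a pair of conductors whose color is not 2.

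For each term of an inequality (4), take a gate whose first pair of faces adjoins the corresponding pair of conductors. Require its second drop to be $\alpha_T$ times the first. Add one gate whose second drop is required to be at least $-\alpha_0$. Join these gates in a closed chain by conductors of color 2, from the upper $x_2$-face of each gate to the lower $x_2$-face of the next. The second drops sum to zero, so this chain expresses (4).

Take the gates small and with disjoint closures. Cover each face to be attached, and each terminal, by a thin plate, and connect the plates by thin pipes. Since $d\ge3$, this can be done so that the conductors are disjoint, those of the same color have disjoint closures, and each meets the gates and $\partial D$ only in its designated faces and terminal.

For (i), assign to each conductor its constant potential. In each gate, take $v^i$ affine in $x_1$ and $v^2$ affine in $x_2$. Each component is now prescribed continuously on a finite union of closed boxes, possibly degenerate, and has a Lipschitz constant bounded independently of $\phi$. Extend each component with the same constant. Define $\Gamma(x)$ by the constraints imposed at $x$, if any, together with the resulting bound on $|\nabla v|$.

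For (ii), let $\delta=\int_D\operatorname{dist}(\nabla v,\Gamma)$. By the Poincaré and trace inequalities, on all faces adjoining a conductor the relevant component is within $c\delta$, in $L^1$, of a single constant. The mean of a drop over a gate is the difference of the means on two opposite faces. Hence (4) holds up to an error $c\delta$. We conclude by Hoffman's bound (Ref. 14): the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. □

We now construct one level of the tree. Fix $n\ge1$, give $\mathbb R^n$ the maximum norm, and set
$$P=\{x\in Q:\max(|x_1|,|x_2|)>3/8\},\qquad Z=\{tI:0\le t\le1/2\}.$$

**Lemma 4.3.** There exist the following objects.

- Numbers $A\ge2$, $r>0$ and $M\in\mathbb N$ with $MA^pr^d=1/2$.
- Cubes $Q_\nu=x_\nu+rQ\subset(-1/4,1/4)^d$ with disjoint closures, called *children*. There are $M$ children of each *type* $b\in\{0,1\}^n$.
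- Disjoint closed $(d-1)$-cubes $T_0,\dots,T_n$ inside the face $\{x_d=-1/2\}$ of $Q$, and Lipschitz functions $\zeta_1,\dots,\zeta_n$ vanishing on $P$, with $\zeta_i=\delta_{il}$ on $T_l$.
- Positive numbers $\gamma,\epsilon_0,c_1$.
- A Carathéodory function $\pi(x,\xi)$, defined for $x\in D=Q\setminus\bigcup\bar Q_\nu$, quasiconvex in $\xi$, vanishing for $\xi\in Z$, and such that
$$\operatorname{dist}^p(\xi,\mathcal K)\le\pi(x,\xi)\le|\xi|^p,\qquad \mathcal K=\{\xi:|\xi|\le c_1\min(1,\operatorname{tr}\xi)\}. \tag{5}$$

To state their properties, put
$$\phi_\sigma(x)=Ix+\gamma\sum_{i=1}^n\sigma_i\zeta_i(x)\mathbf e_1,\qquad u_\nu(x)=\frac{u(x_\nu+rx)}{Ar},$$
$$\Pi(u)=\int_D\pi(x,\nabla u),\qquad \Delta(u)=\min_{t\in\mathbb R}\int_{T_0}|u^1-x_1-t|.$$
Let $\gamma\sigma_i(u)$ be the mean of $u^1-x_1$ on $T_i$ minus its mean on $T_0$. Then:

(i) For every type $b$ and every $\sigma'\in[0,1]^n$, there is $u$, with Lipschitz constant at most $c$, such that $u=\phi_{(b+\sigma')/2}$ on $\partial Q$, $\Pi(u)=0$, and $\operatorname{tr}\nabla u\ge1$ on $D$. Moreover, $u_\nu-\phi_{\sigma'}$ is constant for the children of type $b$, while $\nabla u=I$ on $P$ and on the other children.

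(ii) If $u\in W^{1,p}(Q;\mathbb R^N)$, $\Pi(u)<\epsilon_0$ and $\Delta(u)<\epsilon_0$, then there are a type $b$ and $\sigma'\in[0,1]^n$ such that
$$\Big|\sigma(u)-\frac{b+\sigma'}2\Big|+\int_P|\nabla u-I|+\sum_{\nu\text{ of type }b}\big(|\sigma(u_\nu)-\sigma'|+\Delta(u_\nu)\big)\le c\,\Pi(u). \tag{6}$$

**Proof.** *Step 1. Geometry.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Put
$$\mu(s)=(A-1)s\quad(0\le s\le1),\qquad \mu(s)=\big(A-1-(s-1)/4\big)_+\quad(s\ge1),$$
$$\Psi(x)=\chi(x_3)\cdots\chi(x_d)\,\mu(|Ix|^2)\,|Ix|^{-2}Ix.$$
The map $\Psi$ is Lipschitz and equals $(A-1)Ix$ on $Q$. It vanishes outside
$$V=(-2\sqrt A,2\sqrt A)^2\times(-1,1)^{d-2},$$
and
$$\operatorname{tr}\nabla\Psi=2\chi(x_3)\cdots\chi(x_d)\mu'(|Ix|^2)\ge-1/2.$$

Let $r=(2MA^p)^{-1/d}$. For large $M$, the cube $(-1/4,1/4)^d$ contains at least $c_d/(Ar^d)=2c_dMA^{p-1}$ disjoint translates of $3rV$, where $c_d>0$ depends only on $d$. Fix $A\ge2$ with $2c_dA^{p-1}\ge2^n$, and then fix $M$. Let the $x_\nu$ be the centers of $2^nM$ such translates, and put
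$$V_\nu=x_\nu+rV,\qquad \Psi_\nu(x)=r\Psi((x-x_\nu)/r).$$

Let $\epsilon=\min(\epsilon(I/2),1/8)$, and fix $\eta\in(0,1/8)$ with $A\eta\max|\chi'|\le\epsilon$. Choose $T_i=T_i'\times\{-1/2\}$, with $T'_i$ in the ball of radius $\eta$ about the origin of $\mathbb R^{d-1}$, and choose the $\zeta_i$. Below each child we place the *columns*
$$U_{\nu,i}=x_\nu+r\big(\operatorname{int}T_i'\times(-2,-1/2)\big),\qquad i=0,\dots,n.$$
Write $\chi_\nu(x)=\chi((x-x_\nu)_d/r)$. On the columns, $\Psi_\nu=(A-1)\chi_\nu I(x-x_\nu)$.

Let
$$D_0=Q\setminus\Big(\bar P\cup\bigcup\bar V_\nu\cup\bigcup\bar U_{\nu,i}\Big).$$
We give $D_0$ the following terminals, all of color 1: the $T_i$, and, for each column, one terminal on each of its two faces normal to $x_1$, in the part outside $\bar V_\nu$.

*Step 2. The admissible states.* Given $b$ and $\sigma'$, put $\sigma=(b+\sigma')/2$ and $\sigma_0'=0$. Prescribe a function $v$ by
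$$v=\begin{cases}\sum_i\sigma_i\zeta_i\mathbf e_1,&\text{on }\partial Q\cup\bar P,\\ Ar\sum_i\sigma_i'\zeta_i((x-x_\nu)/r)\mathbf e_1,&\text{on }\bar Q_\nu,\ \nu\text{ of type }b,\\ (1-\chi_\nu)I(x-x_\nu)+Ar\sigma_i'\mathbf e_1,&\text{on }\bar U_{\nu,i},\ \nu\text{ of type }b,\\ 0,&\text{on the other children and their columns.}\end{cases}$$
These data are continuous, and they extend to $\bar Q$ with uniformly bounded values and Lipschitz constants. The component $v^1$ is constant on every terminal. Let $X^{b,\sigma'}$ be the potential vector; it is affine in $\sigma'$.

Apply Lemma 4.2 in $D_0$ to the convex hull $\Sigma$ of all the $X^{b,\sigma'}$, and redefine $v$ in $D_0$ by part (i) of that lemma. Choose $\gamma\in(0,1]$ such that $\gamma\Gamma(x)\subset B_\epsilon$ and $\gamma|\nabla v|\le\epsilon$ for all these functions $v$. Set
$$u=Ix+\sum_{\nu\text{ of type }b}\Psi_\nu+\gamma v.$$
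On a column of a child of type $b$, the function $u-Ix$ differs by a constant from
$$\psi_\nu=\big[(A-1)\chi_\nu+\gamma(1-\chi_\nu)\big]I(x-x_\nu).$$
The bracket is at least $\gamma$, so $\nabla\psi_\nu\in\mathcal F$ on the closed columns. By the choice of $\eta$, also $\nabla\psi_\nu\in[0,\infty)I+B_\epsilon$ there.

For almost every $x\in D$, define
$$W(x)=\begin{cases}\{I\},&x\in P,\\ I+\gamma\Gamma(x),&x\in D_0,\\ \{I,I+\nabla\psi_\nu(x)\},&x\in U_{\nu,i},\\ \{I,I+\nabla\Psi_\nu(x)\}+B_\epsilon,&\text{elsewhere in }V_\nu\cap D.\end{cases}$$
These sets are uniformly bounded, and $\operatorname{tr}\ge1$ on them. The function $u$ just constructed satisfies $\nabla u\in W(x)$ on $D$. Let
$$\pi_0(x,\xi)=|\xi|^{p-1}\operatorname{dist}(\xi,W(x)\cup Z),$$
and let $\pi$ be its quasiconvex envelope in $\xi$. Since $0\in Z$,
$$\operatorname{dist}^p(\xi,W(x)\cup Z)\le\pi_0\le|\xi|^p.$$
For large $c_1$, the convex set $\mathcal K$ contains $W(x)\cup Z$. This gives (5), and (i) follows.

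*Step 3. Estimate (6) for $\pi_0$.* In this step, $\Pi$ denotes $\int_D\pi_0(x,\nabla u)$. Let $S$ be the union of $Q\setminus\bigcup\bar V_\nu$ and the columns. It is connected, and $W(x)\subset[1,\infty)I+B_\epsilon$ on $S$. Lemma 4.1 applies with $W_0=Z$, $W_1=W$ and $F_0=F=I/2$. Thus $|E_0|\le c\Pi$ or $|E_1|\le c\Pi$.

Suppose that $|E_1|\le c\Pi$. Then $\int_S\operatorname{dist}^p(\nabla u,Z)\le c\Pi$. Apply (3) in the cube of $S$ which has $T_0$ as a face. On $T_0$, the function $u^1$ is then within $c\Pi^{1/p}$, in $L^1$, of a function $tx_1+\text{const}$ with $0\le t\le1/2$. For small $\epsilon_0$, this contradicts $\Delta(u)<\epsilon_0$.

Hence $|E_0|\le c\Pi$. On $E_1$, the gradient is at least as near to $W$ as to zero, so $|\nabla u|$ is bounded below by a positive constant. It follows that
$$\int_S\big[\operatorname{dist}(\nabla u,W)+\operatorname{dist}^p(\nabla u,W)\big]\le c\Pi. \tag{7}$$
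In particular, $\int_P|\nabla u-I|\le c\Pi$.

The field $\nabla\psi_\nu$ is continuous with values in $\mathcal F$. After covering a column by small boxes, we can therefore apply Lemma 4.1 to the two matrices $I$ and $I+\nabla\psi_\nu$. With (7) and the trace inequality, this gives $t_{\nu,i}\in\{0,1\}$ and $q_{\nu,i}\in\mathbb R^N$ such that
$$\int_{\partial U_{\nu,i}}|u-Ix-t_{\nu,i}\psi_\nu-q_{\nu,i}|\le c\Pi. \tag{8}$$

By (7) and Lemma 4.2(ii), the vector $X((u-Ix)/\gamma)$ is, modulo $\mathcal N$, within $c\Pi$ of a convex combination $\sum_b\theta_bX^{b,\sigma^b}$. Compare the potentials on the two sides of a column. By (8),
$$|t_{\nu,i}-\theta_b|\le c\Pi\qquad\text{for }\nu\text{ of type }b.$$
The $\theta_b$ sum to one. So, if $\epsilon_0$ is small, there is a type $b$ with $\theta_b\ge1-c\Pi$, and $t_{\nu,i}=1$ for all columns of that type.

Put $\sigma'=\sigma^b$. Modulo $\mathcal N$, the potential vector is within $c\Pi$ of $X^{b,\sigma'}$. Reading it on the $T_i$ and on the columns, we get
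$$|\sigma(u)-(b+\sigma')/2|\le c\Pi,\qquad |q^1_{\nu,i}-q^1_{\nu,0}-\gamma Ar\sigma_i'|\le c\Pi$$
for $\nu$ of type $b$. At the top of a column, $Ix+\psi_\nu=AI(x-x_\nu)+Ix_\nu$. Thus (8) gives the remaining terms of (6).

*Step 4. Relaxation.* By the relaxation theorem (Ref. 12, Section 9.2), $\pi$ is a Carathéodory function. Moreover, $u|_D$ is the weak limit of functions $u_j\in u+W^{1,p}_0(D;\mathbb R^N)$ with
$$\int_D\pi_0(x,\nabla u_j)\to\int_D\pi(x,\nabla u).$$
The functional $\int_P|\nabla u-I|$ is weakly lower semicontinuous. The other terms on the left of (6), and $\Delta(u)$, depend only on traces on $\partial D$. Apply Step 3 to $u_j$, and pass to a subsequence on which $b$ is constant and $\sigma'$ converges. This proves (ii). □

Fix $a_0,\dots,a_m\in C$ and $\theta\in(0,1]$ such that $\operatorname{conv}\{a_i\}$ contains $\{y:\|y-e\|\le\theta\}$. Let $\bar\sigma(u)$ be the coordinatewise projection of $\sigma(u)$ onto $[0,1]^n$.

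**Theorem 4.1.** There are nonnegative Carathéodory functions $h_0,w_0$ on $Q\times\mathbb M$, respectively quasiconvex and convex in $\xi$, with
$$c^{-1}|\xi|^p-c\le h_0\le c|\xi|^p,\qquad w_0\le c|\xi|^p, \tag{9}$$
and with the following property. Let $\varphi:[0,1]^n\to Y$ be $\theta$-Lipschitz and bounded by $\theta$. Then there is a measurable $a:Q\to\{a_0,\dots,a_m\}$ such that
$$\mathcal E(u)=\int_Q\big[h_0(x,\nabla u)e+w_0(x,\nabla u)a(x)\big]dx$$
satisfies:

(i) $\mathcal E(u)\ge4e+\varphi(\bar\sigma(u))$ whenever $\Delta(u)<\epsilon_0$;

(ii) for every $\sigma\in[0,1]^n$, there is $u\in\phi_\sigma+W^{1,p}_0(Q;\mathbb R^N)$ with $\mathcal E(u)=4e+\varphi(\sigma)$.

**Proof.** *Step 1. The integrands.* Iterate the maps $x\mapsto x_\nu+rx$. Each word $\omega$ of $k\ge0$ children gives a cube $Q_\omega=x_\omega+r^kQ$, containing copies $D_\omega$ and $P_\omega$ of $D$ and $P$. The $D_\omega$ are disjoint and cover almost all of $Q$. With a large constant $\kappa$, to be chosen independently of $\varphi$, put
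$$h_0(x,\xi)=\sum_\omega A^{kp}\Big[1_{Q_\omega}(x)\Big(\frac{\operatorname{tr}\xi}{A^k}-1\Big)_++\kappa1_{D_\omega}(x)\,\pi\Big(\frac{x-x_\omega}{r^k},\frac\xi{A^k}\Big)\Big],$$
$$w_0(x,\xi)=|P|^{-1}\sum_\omega A^{kp}1_{P_\omega}(x)\Big(\frac{\operatorname{tr}\xi}{A^k}-1\Big)_+,$$
where $k$ is the length of $\omega$. For almost every $x$, these sums are finite.

The upper bounds in (9) follow from (5) and from $\sum_{A^j<t}A^{j(p-1)}t\le ct^p$. For the lower bound, let $x\in D_\omega$. If $\operatorname{dist}(\xi,A^k\mathcal K)$ exceeds a small fixed multiple of $|\xi|$, use (5). Otherwise,
$$c^{-1}|\xi|\le\operatorname{tr}\xi\le cA^k.$$
In this case, either $\operatorname{tr}\xi<2$ and $\xi$ is bounded, or there is a largest $j\le k$ with $2A^j\le\operatorname{tr}\xi$. The ancestor of $\omega$ of length $j$ then contributes at least $c^{-1}|\xi|^p$.

*Step 2. The coefficient.* For a sequence of types $\mathbf b=(b_1,\dots,b_k)$, let
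$$\iota_{\mathbf b}(\sigma)=\sum_{j\le k}2^{-j}b_j+2^{-k}\sigma.$$
Let $y_{\mathbf b}=\varphi(\iota_{(b_1,\dots,b_{k-1})}(0))$ for $k\ge1$, and $y_\emptyset=0$. Put
$$\bar a_{\mathbf b}=e+2^k\big[\varphi(\iota_{\mathbf b}(0))-y_{\mathbf b}\big],\qquad \Phi_{\mathbf b}(\sigma)=4e+2^k\big[\varphi(\iota_{\mathbf b}(\sigma))-y_{\mathbf b}\big].$$
Then $\|\bar a_{\mathbf b}-e\|\le\theta$, the function $\Phi_{\mathbf b}$ is 1-Lipschitz, and $0\le\Phi_{\mathbf b}\le6e$. Moreover,
$$\Phi_{\mathbf b}\Big(\frac{b+\sigma'}2\Big)=e+\bar a_{\mathbf b}+\frac12\Phi_{\mathbf bb}(\sigma'). \tag{10}$$

Choose $a_{\mathbf b}:P\to\{a_0,\dots,a_m\}$ with mean $\bar a_{\mathbf b}$. On $P_\omega$, let $a$ be the rescaled copy of $a_{\mathbf b}$, where $\mathbf b$ is the sequence of types of $\omega$. Elsewhere put $a=a_0$.

Let $\mathcal E_{\mathbf b}$ be the functional defined like $\mathcal E$, but with $\mathbf b$ prefixed to all sequences of types. Then $\mathcal E_\emptyset=\mathcal E$ and $\mathcal E_{\mathbf b}\ge0$. Since $A^pr^d=1/(2M)$,
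$$\begin{aligned}\mathcal E_{\mathbf b}(u)={}&e\int_Q(\operatorname{tr}\nabla u-1)_++\frac1{|P|}\int_P(\operatorname{tr}\nabla u-1)_+a_{\mathbf b}\\&+\kappa\Pi(u)e+\frac1{2M}\sum_b\ \sum_{\nu\text{ of type }b}\mathcal E_{\mathbf bb}(u_\nu).\end{aligned}\tag{11}$$

*Step 3. Lower bound.* By the divergence theorem, $\int_Q\operatorname{tr}(\nabla u-I)$ depends only on the trace of $u-Ix$ on the faces normal to $x_1$ and $x_2$, modulo one constant. These faces bound the connected set $P$. Since $\operatorname{tr}I=2$, the first line of (11) is therefore at least
$$e+\bar a_{\mathbf b}-c\,e\int_P|\nabla u-I|. \tag{12}$$

Let $\delta\in[0,6]$ be the least nonnegative number such that
$$\mathcal E_{\mathbf b}(u)\ge\Phi_{\mathbf b}(\bar\sigma(u))-\delta e$$
for all $\mathbf b$ and all $u$ with $\Delta(u)<\epsilon_0$. Fix $\epsilon_1\in(0,\epsilon_0)$ so small that the right side of (6) is less than $\epsilon_0$ when $\Pi(u)<\epsilon_1$. Take $\kappa\ge6/\epsilon_1$, and let $\Delta(u)<\epsilon_0$.

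If $\Pi(u)\ge\epsilon_1$, then $\mathcal E_{\mathbf b}(u)\ge6e\ge\Phi_{\mathbf b}(\bar\sigma(u))$. Otherwise, take $b$ and $\sigma'$ from (6). The $M$ children of type $b$ satisfy $\Delta(u_\nu)<\epsilon_0$. Discard the other children in (11). Using (6), (10), (12) and the Lipschitz bound on $\Phi$, we get
$$\begin{aligned}\mathcal E_{\mathbf b}(u)&\ge e+\bar a_{\mathbf b}+\tfrac12\Phi_{\mathbf bb}(\sigma')-\tfrac\delta2e+(\kappa-c)\Pi(u)e\\&\ge\Phi_{\mathbf b}(\bar\sigma(u))-\tfrac\delta2e+(\kappa-c')\Pi(u)e.\end{aligned}$$
The constant $c'$ does not depend on $\kappa$, $\mathbf b$ or $\varphi$. Take also $\kappa\ge c'$. Then $\delta\le\delta/2$, so $\delta=0$. This proves (i).

*Step 4. Attainment.* Choose $\sigma^k\in[0,1]^n$ and types $b_k$ with $\sigma^0=\sigma$ and $\sigma^{k-1}=(b_k+\sigma^k)/2$. Start from $\phi_\sigma$. At stage $k$, consider the $M^{k-1}$ cubes with types $(b_1,\dots,b_{k-1})$, which we call active. In each of them, replace the rescaled $\phi_{\sigma^{k-1}}$ by the rescaled function of Lemma 4.3(i) for $b_k$ and $\sigma^k$, keeping the additive constant.

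The traces are unchanged. The $p$th power of the $L^p$ norm of the change in the gradient is at most $c(MA^pr^d)^k=c2^{-k}$. Hence the construction converges to some $u\in\phi_\sigma+W^{1,p}_0$.

In an inactive cube of depth $k$, we have $\nabla u=A^jI$ for some $j<k$. Thus $\nabla u/A^k\in Z$, and all the terms belonging to this cube vanish.

In an active cube, the rescaled function has $\Pi=0$. It has gradient $I$ on $P$, and $\operatorname{tr}\nabla u\ge1$ almost everywhere, including in all descendants. By the divergence theorem, the first line of (11) equals $e+\bar a_{\mathbf b}$. Therefore, by (10),
$$\mathcal E(u)=\sum_{k\ge0}2^{-k}\big(e+\bar a_{(b_1,\dots,b_k)}\big)=4e+\varphi(\sigma).\qquad\square$$

## 5. Media with a Prescribed Limit

**Theorem 5.1.** Let $d\ge3$, $N\ge2$, $p>1$ and $L,R>0$. There are $m+1$ media $f_0,\dots,f_m$, depending only on these data and on $(C,e)$, with the following property. For every trade-off law $K$ with bound $L$, there is a periodic measurable partition $E_0,\dots,E_m$ of $\mathbb R^d$ such that the medium
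$$f(x,\xi)=f_i(x,\xi),\qquad x\in E_i,$$
satisfies $g_f\ge g_K$ on $\mathbb M\times\Lambda$, and
$$g_f(\xi,\lambda)=g_K(\xi,\lambda),\qquad \forall|\xi|\le R,\ \forall\lambda\in\Lambda.$$

**Proof.** All constants below are independent of $K$ and $\lambda$.

*Step 1. A Lipschitz parametrization.* Let $n=Nd+m$. Fix an affine bijection $\sigma\mapsto(\xi(\sigma),z(\sigma))$ of $[0,1]^n$ onto a box containing
$$\{|\xi|\le R\}\times\{\|z\|\le L(1+R^p)\}.$$
Define
$$\varphi(\sigma)=z(\sigma)+e\max_{\lambda\in\Lambda}\big[g_K(\xi(\sigma),\lambda)-\langle\lambda,z(\sigma)\rangle\big].$$
Then
$$\langle\lambda,\varphi(\sigma)\rangle\ge g_K(\xi(\sigma),\lambda),\qquad\forall\lambda\in\Lambda. \tag{13}$$
If $z(\sigma)$ minimizes some $\lambda\in\Lambda$ on $K(\xi(\sigma))$, then $\varphi(\sigma)=z(\sigma)$.

The functions $g_K(\cdot,\lambda)$ are uniformly bounded and uniformly Lipschitz on bounded sets. So there is a fixed $t>0$ such that Theorem 4.1 applies to $\varphi/t$. Let $a$ and $\mathcal E$ be given by that theorem.

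*Step 2. The cell.* We place the tree in $Q_\circ=Q/4$ and write $u_\circ(x)=4u(x/4)$. For each vertex $s$ of $Q$, let $N_s=s+Q/4$, and put
$$D_1=Q\setminus\Big(\bar Q_\circ\cup\bigcup_s\bar N_s\Big).$$
Fix a Lipschitz map $\psi$ which equals $Ix$ on $Q_\circ$ and vanishes outside $Q/2$. Fix also a Lipschitz map $\rho:\mathbb R^d\to\mathbb R^d$ which commutes with integer translations and equals $s$ on each $N_s$.

Give $D_1$ the terminals $T_i/4$, of color 1, and one terminal of each color on each $Q\cap\partial N_s$. For $\sigma\in[0,1]^n$, consider the boundary data
$$\xi(\sigma)\rho(x)\ \text{ on }\partial D_1\setminus\partial Q_\circ,\qquad \tfrac14\phi_\sigma(4x)-Ix\ \text{ on }\partial Q_\circ. \tag{14}$$
Their potential vectors form a polytope. Let $\Gamma$ be given by Lemma 4.2 for this polytope and these data. Put
$$\varrho(x,\xi)=\operatorname{dist}(\xi-\nabla\psi,\Gamma(x))+\operatorname{dist}^p(\xi-\nabla\psi,\Gamma(x)),\qquad x\in D_1,$$
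and $\varrho(x,\xi)=|\xi|+|\xi|^p$ on the $N_s$. This function is convex in $\xi$.

With a large constant $\kappa_1$, define on $Q$
$$f_i(x,\xi)=-4te+\begin{cases}4^dt\,\big[h_0(4x,\xi)e+w_0(4x,\xi)a_i\big],&x\in Q_\circ,\\ \kappa_1\varrho(x,\xi)e,&x\notin Q_\circ,\end{cases}$$
and extend periodically. By (9), these are media. Let $f=f_i$ at the points of $Q_\circ$ where $a(4x)=a_i$, and $f=f_0$ elsewhere in $Q$.

*Step 3. Upper bound.* Given $|\xi|\le R$ and $\lambda\in\Lambda$, choose $z\in K(\xi)$ minimizing $\lambda$. Let $\sigma$ correspond to $(\xi,z)$. Define $u$ on $Q_\circ$ by taking as $u_\circ$ the function of Theorem 4.1(ii). On $N_s\cap Q$, put $u=\xi s$. On $D_1$, let $u-\psi$ be the extension of (14) given by Lemma 4.2(i).

Then $u-\xi x$ extends periodically, and
$$\int_Qf(x,\nabla u)=t\mathcal E(u_\circ)-4te=\varphi(\sigma)=z.$$
Thus $g_f(\xi,\lambda)\le g_K(\xi,\lambda)$.

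*Step 4. Lower bound.* Let $u\in W^{1,p}_{loc}(\mathbb R^d;\mathbb R^N)$. Let $\hat u$ be the continuous function which is multiaffine on each integer translate of $Q$, and whose value at each vertex $s$ is the mean of $u$ on $s+Q/4$. Put
$$\Pi_1(u)=\int_{D_1}\varrho(x,\nabla u)+2^{-d}\sum_s\int_{N_s}\varrho(x,\nabla u).$$
We claim that, if $\kappa_1$ is large enough,
$$\int_Qg_K(\nabla\hat u,\lambda)\le t\langle\lambda,\mathcal E(u_\circ)\rangle-4t+\kappa_1\Pi_1(u). \tag{15}$$

Apply Lemma 4.2(ii) to $u-\psi$, and the Poincaré and trace inequalities on the $N_s$. We obtain $\sigma\in[0,1]^n$ such that
$$|\sigma(u_\circ)-\sigma|+\Delta(u_\circ)+\sup_Q|\nabla\hat u-\xi(\sigma)|\le c\Pi_1(u).$$
Fix $\epsilon_2\in(0,1)$ with $c\epsilon_2<\epsilon_0$. If $\Pi_1(u)\le\epsilon_2$, then Theorem 4.1(i), (13) and the Lipschitz bounds give
$$t\langle\lambda,\mathcal E(u_\circ)\rangle-4t\ge g_K(\xi(\sigma),\lambda)-c\Pi_1(u)\ge\int_Qg_K(\nabla\hat u,\lambda)-c'\Pi_1(u).$$
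Suppose instead that $\Pi_1(u)>\epsilon_2$. The Poincaré inequality on the union of $D_1$ and the $N_s$, with their common faces, gives
$$\sup_Q|\nabla\hat u|^p\le c(1+\Pi_1(u)).$$
So the left side of (15) is at most $c(1+\Pi_1(u))$, while $\mathcal E\ge0$. A single large $\kappa_1$ gives (15) in both cases.

Now let $u=\xi x+\phi$, where $\xi\in\mathbb M$ is arbitrary and $\phi$ is $j\mathbb Z^d$-periodic. Then $\hat u-\xi x$ is Lipschitz and has the same period. Sum (15) over the $j^d$ cells of one period. Each corner cube is counted $2^d$ times, so the right sides add up to $\int_{jQ}\langle\lambda,f(x,\nabla u)\rangle$. By quasiconvexity, the left sides add up to at least $j^dg_K(\xi,\lambda)$. Hence $g_f\ge g_K$. □

**Corollary 5.1.** Let $d\ge3$, $N\ge2$, $p>1$ and $R>0$.

(i) A function on $\{|\xi|\le R\}\times\Lambda$ is the restriction of $g_f$, for some medium $f$, if and only if it is the restriction of $g_K$, for some trade-off law $K$.

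(ii) Let $K$ and $f$ be as in Theorem 5.1, let $|\Omega|=1$, and let $u_0=\xi x$ with $|\xi|\le R$. Then $F_j(X)+C\to K(\xi)+C$. Every minimum of $K(\xi)$ is a limit of minima of $F_j(X)$, and every cluster point of minima of $F_j(X)$ is a weak minimum of $K(\xi)+C$.

**Proof.** Part (i) follows from Theorem 5.1 and Remark 2.1(i). For (ii), quasiconvexity gives $\mathcal G(u)\subset\mathcal G(u_0)=K(\xi)+C$ for all $u\in X$. Apply Theorem 3.1 with $J=0$. □

**Remark 5.1.**

(i) The constants in (1) for the media of Theorem 5.1 depend on $R$, $L$ and $m$, but not on the individual law. We do not prove equality on all of $\mathbb M$ with a single medium. The case $d=2$, and the case $N=1$ with $d\ge3$, are not treated here.

(ii) For $d=1$, Corollary 5.1(i) is false for every $N$, already with two objectives.

Let $C=\mathbb R^2_+$, $e=(1,1)$ and $\lambda_t=(t,1-t)$. The components $f^1,f^2$ of a medium are now convex in $\xi$. By convex duality in (2), the conjugate of $g_f(\cdot,\lambda_t)$ is
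$$g_f^*(\zeta,t)=\int_Qf_x^*(\zeta,t)\,dx,\qquad f_x^*(\zeta,t)=\max_\xi\big[\zeta\cdot\xi-\langle\lambda_t,f(x,\xi)\rangle\big].$$
At a maximizer $\xi$, we have $\zeta=t\zeta_1+(1-t)\zeta_2$ with $\zeta_i\in\partial f^i(x,\xi)$. So the convex function $f_x^*$ is affine on the segment from $(\zeta_2,0)$ to $(\zeta_1,1)$, which passes through $(\zeta,t)$.

Fix an $(N+1)$-simplex $S\subset\mathbb R^N\times(0,1)$, with barycenter $s_*$ and facet barycenters $s_i$. For convex $\psi$, let $\psi^\circ$ be the affine interpolant of $\psi$ at the vertices, minus $\psi$. It is concave and nonnegative on $S$. For $\psi=f_x^*$, the segment property gives
$$\psi^\circ(s_*)\le\max_{\partial S}\psi^\circ\le(N+1)\sum_i\psi^\circ(s_i).$$
The inequality between the outer terms is linear in $\psi$, so it holds also for $\psi=g_f^*$. It fails when $\psi$ is minus the smallest barycentric coordinate.

This last function has the form $\max_i[\zeta\cdot\xi_i-\langle\lambda_t,y_i\rangle]$. Take $\ell\ge|\zeta|$ on $S$, and define
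$$K(\xi)=\operatorname{conv}\big\{y+\ell|\xi-\xi'|e:(\xi',y)\in\operatorname{conv}\{(\xi_i,y_i)\}\big\}.$$
This is a trade-off law. On $S$, its conjugate $g_K^*$ equals $\psi$, and the supremum is attained at some $\xi_i$. If $g_f=g_K$ on a ball containing all the $\xi_i$ in its interior, convexity would give $g_f^*=\psi$ on $S$, a contradiction.
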